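# Optimal Sparsity for Feature Hashing with Arbitrary Norm Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature hashing and the sparse Johnson–Lindenstrauss (JL) transform compress a vector $x$ to $Ax\in\mathbb R^m$, where $A$ has $s$ nonzero entries per column. Whether the norm survives, up to error $\epsilon$ with probability $1-\delta$, depends on the ratio $v=\|x\|_\infty/\|x\|_2$. Freksen, Kamma and Larsen found the largest tolerable ratio for $s=1$, and Jagadeesan found it for every $s$. At the optimal dimension $m=\Theta(\epsilon^{-2}\ln(1/\delta))$, it is $O(\sqrt{\epsilon s/\ln(1/\delta)})$.

We determine how far this tradeoff can be improved when both the sparse matrix and the norm estimator are arbitrary. For all small $\epsilon,\delta$, all $v$, and all $m$ from the optimal order upward, we find the least possible sparsity up to a constant factor. At the optimal dimension, two nonzeros per column tolerate $v=\delta^{O(1)}$, however small $\epsilon$ is. No estimator achieves this with one nonzero per column. No estimator achieves it with sparse JL either, unless $s=\Omega(\ln(1/\delta))$.

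## 1 Introduction

Feature hashing [WDL+09] sends each coordinate of a feature vector to a random one of $m$ counters, with a random sign. It is linear, needs no knowledge of the data, and touches one counter per nonzero feature. Its errors come from collisions between large features. This paper asks how much protection against such collisions can be gained by touching $s$ counters per feature.

Throughout, $\epsilon$ is the error, $\delta$ is the failure probability, and
$$p=\ln(1/\delta),\qquad L=\ln(m\epsilon^2/p),\qquad \Lambda=\ln(m\epsilon/p).$$

### Sparse Random Projections

A random $m\times n$ matrix $A$ preserves the norm of $x$ if
$$\mathbb P\big[\,\big|\|Ax\|_2^2-\|x\|_2^2\big|>\epsilon\|x\|_2^2\,\big]\le\delta. \tag{1}$$
For this to hold for all $x$ when $n$ is large, one needs $m=\Omega(\epsilon^{-2}p)$ [JW13]. The sparse JL distributions of Kane and Nelson [KN14] attain this dimension with $s=O(p/\epsilon)$ nonzeros per column. Lower bounds on $s$ for general matrices were given by Nelson and Nguyen [NN13] and extended in [HKL+24].

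### The Tradeoff for Feature Vectors

Much smaller sparsity suffices on the set $S_v=\{x\in\mathbb R^n:\|x\|_\infty\le v\|x\|_2\}$. The following tradeoff is due to Freksen, Kamma and Larsen for $s=1$ and to Jagadeesan in general.

**Theorem 1.1 ([FKL18, Jag19]).** *Let $\epsilon,\delta$ be small, $s\le m/e$, and $\Theta(\epsilon^{-2}p)\le m\le\epsilon^{-2}e^{\Theta(p)}$. The supremum of those $v$ for which the uniform sparse JL distribution satisfies (1) on $S_v$, for all $n$, is*
$$\begin{cases}1&\text{if } m\ge\epsilon^{-2}p\,e^{\Theta(\max(1,\,p/(\epsilon s)))},\\ \Theta\big(\sqrt{\epsilon sL/p}\big)&\text{otherwise, if } m\ge s\,e^{\Theta(\max(1,\,p/(\epsilon s)))},\\ \Theta\big(\sqrt{\epsilon s}\,\min(\Lambda/p,\sqrt{L/p})\big)&\text{otherwise.}\end{cases}$$

Thus the tolerable ratio grows roughly like $\sqrt s$, and for constant $s$ it vanishes as $\epsilon\to0$.

### Generalizing to Arbitrary Matrices and Estimators

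Theorem 1.1 concerns one distribution and one estimator, $\|Ax\|_2^2$. Other estimators can do better. The median of independent hash tables handles every vector with $s=O(\lceil p/L\rceil)$ [CCF04, TZ12]. Larsen, Pagh and Tětek [LPT21] showed that a median of just three tables improves the moments of the error.

On the negative side, Larsen, Nelson and Nguyen [LNN15] asked whether the median's factor $p$ in update time is necessary. Their lower bounds apply to nonadaptive streaming algorithms with finite words, and are at most of order $\sqrt p$ for randomized algorithms. To our knowledge, the best tradeoff on $S_v$ over all matrices and estimators has not been determined.

An *$s$-sparse sketch* is a random pair $(A,\Phi)$. Here $A\in\mathbb R^{m\times n}$ has at most $s$ nonzeros per column, and $\Phi:\mathbb R^m\to\mathbb R$. The entries of $A$ may be arbitrary, dependent real numbers, and $\Phi$ may depend on $A$. The sketch is *accurate on $S_v$* if
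$$\mathbb P\big[\,\big|\Phi(Ax)-\|x\|_2^2\big|>\epsilon\|x\|_2^2\,\big]\le\delta\qquad\text{for every }x\in S_v. \tag{2}$$
Let $s^*=s^*(m,\epsilon,\delta,v)$ be the least $s\ge1$ for which such a sketch exists for every $n$.

### Main Results

Define
$$F=\begin{cases}\dfrac{p}{L+\ln(1/v^2)}&\text{if }v^2\ge\epsilon,\\[3mm] \dfrac{p\,v^2}{\epsilon\,\Lambda}&\text{if }v^2\le\epsilon,\end{cases}\qquad\qquad F_1=\frac pL\,\min\Big(1,\frac{v^2}{\epsilon}\Big).$$

**Theorem 1.2.** *There are constants $c,C>0$ such that the following holds for all $\epsilon,\delta\in(0,c)$ and $v\in(0,1]$. If $m\ge C\epsilon^{-2}p$, then*
$$cF\ \le\ s^*(m,\epsilon,\delta,v)\ \le\ \max(2,\,CF).$$
*If $m\le c\epsilon^{-2}p$, then no sparsity suffices.*

To compare this with Theorem 1.1, we invert the increasing function $v\mapsto F$. For $s\ge2$, the best ratio tolerated by any $s$-sparse sketch lies between $f(s/C)$ and $f(s/c)$, where
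$$f(t)=\begin{cases}1&\text{if }t\ge p/L,\\ \sqrt{m\epsilon^2/p}\;\,\delta^{1/(2t)}&\text{if }p/\Lambda\le t\le p/L,\\ \sqrt{\epsilon t\Lambda/p}&\text{if }t\le p/\Lambda.\end{cases}$$
The $\sqrt s$ law survives only in the last regime. Even there, the branch $\Lambda/p$ disappears and $L$ improves to $\Lambda=L+\ln(1/\epsilon)$. The middle regime has no counterpart in Theorem 1.1. At the optimal dimension its value does not depend on $\epsilon$.

Our second theorem shows that the standard matrices are governed by $F_1$, whatever estimator is used. The ratio $F_1/F$ can be as large as $\Theta(\ln(1/\epsilon))$.

**Theorem 1.3.** *For suitable constants $c,C>0$, let $\epsilon,\delta\in(0,c)$, $v\in(0,1]$ and $m\ge C\epsilon^{-2}p$.*

*(a) If $F_1\le c$, then $s^*=1$. If $F_1\ge C$, then $s^*\ge2$.*

*(b) Suppose that for every $n$, some estimator makes the uniform or the block sparse JL distribution of sparsity $s$ accurate on $S_v$. Then $s\ge cF_1$. Conversely, the block distribution has such an estimator for some $s\le\max(1,CF_1)$.*

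Together, the theorems show that the second nonzero entry is worth an unbounded factor in $v$, where Theorem 1.1 suggests $\sqrt2$.

**Corollary 1.4.** *Let $\epsilon,\delta\in(0,c)$ and $m=\lceil C\epsilon^{-2}p\rceil$. There is a constant $C'$ such that:*

1. *Some $2$-sparse sketch is accurate on $S_v$ for $v=\delta^{C'}$.*
2. *Let $s\le p/C'$. If $s=1$, or if the matrix is uniform or block sparse JL, then accuracy on $S_v$ for all $n$ forces $v\le C'\sqrt{\epsilon s/p}$.*

Our lower bounds cover (1) as a special case. Our constructions use a nonlinear estimator, so they satisfy (2) and are not claimed to satisfy (1).

### 1.1 Preliminaries

Both sparse JL distributions have independent columns, each with $s$ entries $\pm1/\sqrt s$ carrying independent random signs. In the *uniform* distribution, the support of a column is a uniformly random $s$-set. In the *block* distribution, it has one uniformly random row in each of $s$ blocks of $\lfloor m/s\rfloor$ rows.

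We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_i$ for the basis vectors, and $\operatorname{med}$ for the median. The symbols $\lesssim,\gtrsim$ hide universal constants. The randomness of a sketch is its *seed*, and $\Phi$ is jointly measurable in the seed and its argument. Information is measured in nats. With $w=\max(v^2,\epsilon)$, we have
$$F=\frac{pv^2}{w\,(L+\ln(1/w))},\qquad F_1=\frac{pv^2}{wL}.$$

### 1.2 Proof Techniques

Two features that share their only counter cannot be separated. Two edges of a graph that share a vertex can be, because their other endpoints reveal their values. We therefore hash features to the edges of many small graphs without four-cycles. In each graph we fit two edges to the observed counters. This fit is too crude to serve as the estimate, so we use it only to choose a short interval, and clip the usual sum of squares to that interval.

For the lower bound, we hide many small spikes in Gaussian noise. A norm estimator can test a guess of their locations, by adding the largest probe that $S_v$ permits. A test with error $O(\delta)$ certifies $\Omega(p)$ nats of information. But the spikes touch few rows of a sparse matrix, and few rows carry little information.

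Several ingredients have precedents:

- Decoding within hash buckets is standard in sparse recovery [GLPS10], where graphs of large girth have also been used [KTDH11].
- Large coordinates are treated separately in moment estimation [KNPW11].
- Our exponential bound for a clipped variable follows the idea of Catoni [Cat12].
- The Gaussian channel argument comes from Price and Woodruff [PW11]. That sparse measurements carry less information is shown for random ensembles in [WWR10], and [LNN15] compress a sketch to the cells that were touched.

Section 2 gives the construction and states the key lemmas. Section 3 derives the main results from them. The lemmas are proved in the Appendix.

## 2 Outline of the Error and Information Bounds

### 2.1 The construction

A *gadget* is a matrix $G\in\mathbb R^{B\times N}$ with unit columns $g_1,\dots,g_N$ such that
$$\frac1{N^2}\sum_{a,a'}\langle g_a,g_{a'}\rangle^2\le\frac2B,\qquad\qquad \|u\|\le4\|Gu\|\ \text{ for all 4-sparse }u. \tag{3}$$
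We use two gadgets, each with an associated parameter $\theta$.

- The *plain gadget* is $G=(1)$, with $B=N=1$ and $\theta=1$.
- The *graph gadget* has $\theta=w$. Let $q$ be the power of two in $(w^{-1/8},2w^{-1/8}]$. The $B=2q^2$ rows are the points and the nonvertical lines of $\mathbb F_q^2$. Each of the $N=q^3$ incident point–line pairs gives a column $(\mathbf e_{\rm point}-\mathbf e_{\rm line})/\sqrt2$.

Lemma B.1 verifies (3). For both gadgets,
$$\epsilon\le w\le\theta,\qquad B\le8\theta^{-1/4},\qquad N/B\ge\theta^{-1/8}/2. \tag{4}$$
Put $\ell=L+\ln(1/\theta)$. Then $pv^2/(w\ell)$ equals $F$ for the graph gadget and $F_1$ for the plain gadget.

**The matrix.** Form $M=\lfloor m/B\rfloor$ buckets of $B$ rows each. Each coordinate $i$ receives a bucket $h(i)\in[M]$, a label $a(i)\in[N]$ and a sign $\sigma_i$, all independent and uniform. The part of $Ax$ in bucket $b$ is
$$y_b=\sum_{i:\,h(i)=b}\sigma_ix_i\,g_{a(i)}.$$
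The graph gadget gives two nonzeros per column. The plain gadget gives feature hashing.

**The estimator at a given scale.** For $y\in\mathbb R^B$, let $\hat u(y)$ minimize $\|y-Gu\|$ over 2-sparse $u$, with ties broken by a fixed order on supports. Set
$$\lambda=\frac{64p}{\epsilon},\qquad \rho(y)=\min\big(\|\hat u(y)\|^2,\,2v^2\big),\qquad \phi(y)=\operatorname{med}\Big(\rho(y)-\frac1\lambda,\ \|y\|^2,\ \rho(y)+\frac1\lambda\Big).$$
For a scale $\beta>0$, define
$$\Phi_\beta(Ax)=\beta\sum_{b=1}^M\phi\big(y_b/\sqrt\beta\big).$$
Since $G\hat u(y)$ is an orthogonal projection of $y$, (3) gives $\|\hat u(y)\|\le4\|y\|$. Hence
$$\Phi_\beta(Ax)\le16\|Ax\|^2. \tag{5}$$

### 2.2 Bounding the error

We first consider one bucket. Fix the list $z=(z_i)$ of values hashed to it, so that only labels and signs are random. Let
$$\mu=\|z\|^2,\qquad P_k=\sum_{i_1<\dots<i_k}z_{i_1}^2\cdots z_{i_k}^2,\qquad \Gamma=\frac{\lambda^2P_2}{N}+\lambda^4\big(v^2P_3+P_4\big).$$

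**Lemma 2.1.** *If $\|z\|_\infty\le v$, the error $\phi(y)-\mu$ of the bucket can be written as $W'+W''$, where, for a universal constant $C_1$,*
$$\mathbb E\,e^{\pm\lambda W'}\le1+\frac{128\lambda^2P_2}{B},\qquad \mathbb E\,\lambda|W''|\le C_1\Gamma,\qquad \mathbb E\,e^{\lambda|W''|}\le1+C_1e^{\lambda(\mu+2v^2)}\,\Gamma.$$

The gain comes from the first term of $\Gamma$. It is divided by the number $N$ of edges, although we pay only for the $B$ vertices. Combining the buckets gives the next bound.

**Lemma 2.2.** *Let $c_0=10^{-4}$ and let $C_0$ be a large constant. Suppose that $\epsilon<1$, $\delta\le1/16$, $m\ge C_0\epsilon^{-2}p$ and $pv^2\le c_0w\ell$. If $\|x\|^2\le\beta$ and $\|x\|_\infty^2\le v^2\beta$, then*
$$\mathbb P\big[\,\big|\Phi_\beta(Ax)-\|x\|^2\big|>\epsilon\beta/8\,\big]\le3\delta^3.$$

### 2.3 Bounding the information in a sparse sketch

Let $\epsilon,\delta$ be small, and let $j$ be an integer with $64\epsilon\le jv^2\le2$. Put
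$$\eta=\frac{16\epsilon}{jv}\le\frac v4,\qquad K=\Big\lfloor\frac1{j\eta^2}\Big\rfloor\ge\frac{jv^2}{512\epsilon^2}. \tag{6}$$
The last inequality holds because $1/(j\eta^2)=jv^2/(256\epsilon^2)\ge1$.

Let $U_1,\dots,U_K$ be independent, each a sum of $j$ independent uniform elements of $\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$. Let $\xi\sim\mathcal N(0,I_n/n)$ be independent of them, and set
$$V=\eta(U_1+\dots+U_K),\qquad X=V+\xi.$$

**Lemma 2.3.** *If $n$ is large enough and a sketch is accurate on $S_v$, then some fixed value of its matrix $A$ satisfies $I(V;AX)\ge Kp/2$.*

**Lemma 2.4.** *Let $A$ be a fixed $m\times n$ matrix with at most $s$ nonzeros per column, and let $d=Kjs$. Then*
$$I(V;AX)\le\min\Big(\frac m2,\ \frac{3d}2\ln\big(e(1+m/d)\big)\Big).$$

### 2.4 Collisions that no estimator can undo

The matrices in Theorem 1.3 face a further obstacle: inputs with different norms can have exactly the same image.

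**Lemma 2.5.** *Let $\epsilon$ be small, $v^2\le\epsilon$ and $m\ge\epsilon^{-2}p$. Put $k=4\lceil v^{-2}\rceil$ and $j=\lceil17\epsilon k\rceil$, and assume $js\le p$. Suppose that for every $n$ there is an $s$-sparse sketch accurate on $S_v$, where either $s=1$ or the matrix is uniform or block sparse JL. Then, for a universal constant $C_2$,*
$$\delta\ge\Big(\frac{js}{C_2\,\epsilon^2m}\Big)^{js}.$$

## 3 Proof of the Main Results from These Bounds

**Upper bounds on the sparsity in Theorems 1.2 and 1.3.** Fix either gadget and write $\bar F=pv^2/(w\ell)$.

*Case 1: $\bar F\le c_0$.* Here we assume only the conditions on the parameters in Lemma 2.2. The estimator considers the powers of two $\beta\in[\delta\|Ax\|^2/2,\ 64\|Ax\|^2]$. It takes the largest one, $\hat\beta$, for which $\Phi_{\hat\beta}(Ax)\ge\hat\beta/4$, and outputs $\Phi_{\hat\beta}(Ax)$. If there is none, it outputs $0$.

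Let $0\ne x\in S_v$. Since $\mathbb E\|Ax\|^2=\|x\|^2$, we have $\|Ax\|^2\le2\|x\|^2/\delta$ with probability at least $1-\delta/2$. Lemma 2.2 applies to every power of two $\beta\in[\|x\|^2,\ 128\|x\|^2/\delta]$. All of these scales have error at most $\epsilon\beta/8$, except with probability at most
$$3\delta^3\big(8+\log_2(1/\delta)\big)\le\delta/2.$$

Suppose both events hold, and let $\beta_0$ be the power of two in $[\|x\|^2,2\|x\|^2)$. Then $\Phi_{\beta_0}(Ax)\ge\beta_0/2-\beta_0/8\ge\beta_0/4$. By (5) and the first event, $\beta_0$ is among the scales considered. Hence $\beta_0\le\hat\beta\le128\|x\|^2/\delta$.

It follows that $\hat\beta/4\le\|x\|^2+\hat\beta/8$, so $\hat\beta\le8\|x\|^2$. The error is therefore at most $\epsilon\|x\|^2$. This gives sparsity $2$ when $F\le c_0$, and sparsity $1$ when $F_1\le c_0$.

*Case 2: $\bar F>c_0$.* Let $R$ be the least odd integer with $R\ge8\bar F/c_0$. For large $C$,
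$$R\le\frac{10\bar F}{c_0}\le\frac{10p}{c_0L}\le p.$$
Stack $R$ independent sketches, each with $m'=\lfloor m/R\rfloor$ rows and failure probability $e^{-p'}$, where $p'=4p/R\ge4$.

We have $m'\epsilon^2/p'\ge e^L/8\ge C_0$. So the new value of $\ell$ is at least $\ell-\ln 8\ge\ell/2$, and the new value of $\bar F$ is at most $8\bar F/R\le c_0$. Thus Case 1 applies to each copy. The median of the $R$ estimates fails with probability at most $2^Re^{-p'R/2}\le e^{-p}$.

The graph gadget gives sparsity $2R\lesssim F$. The plain gadget gives, after rescaling, the block sparse JL distribution with sparsity $R\lesssim F_1$. ∎

**Lower bounds in Theorem 1.2.** First take $j=\lceil v^{-2}\rceil$. Lemmas 2.3 and 2.4 give $m\ge Kp\ge p/(512\epsilon^2)$ for every $s$. This proves the last statement.

Now take $j=\lceil64\epsilon/v^2\rceil$, so that $w\le jv^2\le\min(2,65w)$. Write $t=js/p$ and $\ell=L+\ln(1/w)$. By (6), $m/d\le512e^\ell/t$. Lemmas 2.3 and 2.4 yield
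$$1\le3t\ln\big(e(1+512e^\ell/t)\big).$$
Lemma B.4 gives $t\gtrsim1/\ell$. Therefore $s=tp/j\gtrsim pv^2/(w\ell)=F$. ∎

**Lower bounds in Theorem 1.3.** Replacing $v$ by $\min(v,\sqrt\epsilon)$ preserves accuracy and leaves $F_1$ unchanged. So assume $v^2\le\epsilon$. Take $j\le144\epsilon/v^2$ as in Lemma 2.5, and put $t=js/p$.

Either $t>1$, or Lemma 2.5 gives $1\le t\ln(C_2e^L/t)$. In both cases $t\gtrsim1/L$, using Lemma B.4 in the second. Hence $s\gtrsim pv^2/(\epsilon L)=F_1$. This is the lower bound in (b). For $s=1$ it says $F_1\lesssim1$, which completes (a). ∎

**Proof of Corollary 1.4.** For $v<1$ we have $F\le p/\ln(1/v^2)$. When $v^2<\epsilon$, this uses that $u\ln(1/u)$ increases on $(0,1/e)$. So $v=\delta^{C'}$ gives $F\le1/(2C')$, and Theorem 1.2 gives the first statement.

For the second, $L=O(1)$, so Theorem 1.3 gives $s\gtrsim p\min(1,v^2/\epsilon)$. If $s\le p/C'$ and $C'$ is large, the minimum must be $v^2/\epsilon$, and the bound on $v$ follows. ∎

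# APPENDIX

Appendix A discusses the scope of the results, and Appendix B collects tools. Appendices C and D analyze the construction. Appendices E and F prove the lemmas behind the lower bounds.

## A Discussion of the Results

**Inner products.** If $x,x'$ are unit vectors in $S_v$, then $x\pm x'$ meet the conditions on the input in Lemma 2.2 with $\beta=4$, even if they lie outside $S_v$. For parameters as in that lemma,
$$\tfrac14\big(\Phi_4(Ax+Ax')-\Phi_4(Ax-Ax')\big)$$
is therefore within $\epsilon/4$ of $\langle x,x'\rangle$ with probability at least $1-6\delta^3$.

**The estimator.** Our $\Phi$ is a fixed function that never consults the hash functions. It solves $O(N^2)$ least-squares problems in two variables per bucket, and tries $O(p)$ scales. Its cost is polynomial in $m$ and independent of $n$.

**The endpoint $v=1$.** Here Theorem 1.2 gives $s^*=\Theta(\lceil p/L\rceil)$. So the median of independent hash tables has optimal sparsity among real linear sketches, with no loss depending on $\epsilon$.

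**Precision.** The sparsity is determined up to a constant factor, and we have not optimized the constants. In the middle regime of $f$, this determines the exponent of $\delta$ up to a constant factor. As in [Jag19], a constant-factor window around $m=\epsilon^{-2}p$ is not covered.

## B Useful Bounds

**Lemma B.1.** *Both gadgets satisfy (3).*

*Proof.* This is immediate for the plain gadget. In the graph gadget, each edge meets $2(q-1)$ others, with inner product $1/2$. The average in (3) is thus $(1+(q-1)/2)/q^3\le q^{-2}=2/B$.

The graph is bipartite, and two points lie on at most one common line. So any four edges form a forest. Let $u$ be 4-sparse and let $a$ be an edge in its support. Deleting $a$ splits its tree in this forest into two parts, one of which has at most two vertices. The entries of $Gu$ on that part sum to $\pm u_a/\sqrt2$. Hence $|u_a|\le2\|Gu\|$, and $\|u\|\le4\|Gu\|$. ∎

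**Fact B.2 (negative association [JP83, DR98]).** *Let $h(1),\dots,h(n)$ be independent and uniform in $[M]$. If $\psi$ is a nonnegative function on subsets of $[n]$ that is nondecreasing under inclusion, then*
$$\mathbb E\prod_b\psi(h^{-1}(b))\le\prod_b\mathbb E\,\psi(h^{-1}(b)).$$

**Fact B.3 (see [CT06]).**

*(a) If $U_1,\dots,U_K$ are independent, then $I(U_1,\dots,U_K;Y)\ge\sum_iI(U_i;Y)$.*

*(b) If an event has probability $\pi_1$ under the joint law of $(U,Y)$ and $\pi_0$ under the product of the marginals, then $I(U;Y)\ge\pi_1\ln(1/\pi_0)-\ln2$.*

*(c) If $T$ lies in a fixed subspace of $\mathbb R^n$ of dimension at most $d$, and $\xi\sim\mathcal N(0,I_n/n)$ is independent of $T$, then $I(T;T+\xi)\le\frac d2\ln(1+n\,\mathbb E\|T\|^2/d)$.*

**Lemma B.4.** *Let $\kappa,\gamma\ge1$ and $t>0$. If $1\le\kappa t\ln(\kappa(1+e^\gamma/t))$, then $t\ge c_\kappa/\gamma$, where $c_\kappa>0$ depends only on $\kappa$.*

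*Proof.* We have $\ln(1+e^\gamma/t)\le\gamma+\ln(1+1/t)\le\gamma+t^{-1/2}$. So $1\le\kappa t(\gamma+\ln\kappa)+\kappa\sqrt t$, and one of these two terms is at least $1/2$. ∎

## C Proof of Lemma 2.1

Put $\tau=1/\lambda$, $Q=\|y\|^2-\mu$ and $D=\rho(y)-\mu$. The error of the bucket is $W=\operatorname{med}(D-\tau,Q,D+\tau)$. Define
$$D'=\operatorname{med}(-\tau/2,\,D,\,\tau/2),\qquad W'=\operatorname{med}(D'-\tau,\,Q,\,D'+\tau),\qquad W''=W-W'.$$
Shifting an interval moves the projection of a point onto it by at most the size of the shift. Therefore
$$|W''|\le|D-D'|\le|D|\,\mathbf 1[\lambda|D|>1/2]. \tag{7}$$

**The term $W'$.** We claim that $e^{\pm\lambda W'}\le1\pm\lambda Q+16\lambda^2Q^2$. If $|\lambda Q|\le1/2$, then $W'=Q$, and we use $e^u\le1+u+u^2$ for $|u|\le1$. Otherwise the right side is at least $4.5>e^{3/2}$, while $|\lambda W'|\le3/2$.

The independent signs and (3) give $\mathbb EQ=0$ and
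$$\mathbb EQ^2=4\sum_{i<i'}z_i^2z_{i'}^2\,\mathbb E\langle g_{a(i)},g_{a(i')}\rangle^2\le8P_2/B.$$
Taking expectations in the claim proves the first bound.

**The term $W''$.** Order the values so that $|z_1|\ge|z_2|\ge\cdots$, padding with zeros if there are fewer than two. Write $y=Gu+\nu$, where
$$u=\sigma_1z_1\mathbf e_{a(1)}+\sigma_2z_2\mathbf e_{a(2)},\qquad \nu=\sum_{i\ge3}\sigma_iz_ig_{a(i)},$$
and put $r^2=\sum_{i\ge3}z_i^2$.

By minimality, $\|y-G\hat u\|\le\|\nu\|$. So $\|G(\hat u-u)\|\le2\|\nu\|$, and (3) gives $\|\hat u-u\|\le8\|\nu\|$. Also $\|u\|\le\sqrt{2\mu}$. Since $z_1^2+z_2^2\le2v^2$, capping $\|\hat u\|^2$ at $2v^2$ does not increase its distance from $z_1^2+z_2^2$. It follows that $|D|\le D_1+D_2$, where
$$D_1=2|z_1z_2|\,\mathbf 1[a(1)=a(2)],\qquad D_2=8\|\nu\|\big(2\sqrt{2\mu}+8\|\nu\|\big)+r^2.$$

We have $\mathbb ED_1^2\le4P_2/N$. Next, expand $\|\nu\|^8$ and use $|\langle g_a,g_{a'}\rangle|\le1$. With Khintchine's inequality, this gives
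$$\mathbb E\|\nu\|^8\le\mathbb E\Big(\sum_{i\ge3}\sigma_i|z_i|\Big)^8\lesssim r^8.$$
As $r^2\le\mu$, we obtain $\mathbb ED_2^4\lesssim\mu^2r^4$.

Removing any one or two entries of $z$ leaves squared mass at least $r^2$. Summing over ordered triples of distinct indices therefore gives $6P_3\ge\mu r^4$. Moreover, $\mu P_3\le3v^2P_3+4P_4$. Thus $\mathbb ED_2^4\lesssim v^2P_3+P_4$.

If $\lambda|D|>1/2$, then $\lambda\max(D_1,D_2)\ge\lambda|D|/2>1/4$. Consequently,
$$\mathbb E\big[\lambda|D|\,\mathbf 1[\lambda|D|>1/2]\big]\lesssim\lambda^2\,\mathbb ED_1^2+\lambda^4\,\mathbb ED_2^4\lesssim\Gamma. \tag{8}$$
With (7), this is the second bound.

Finally, $|D|\le\mu+2v^2$, so (7) gives
$$e^{\lambda|W''|}\le1+e^{\lambda(\mu+2v^2)}\,\mathbf 1[\lambda|D|>1/2].$$
By (8), the indicator has expectation $\lesssim\Gamma$. This is the third bound. ∎

## D Combining Buckets: Proof of Lemma 2.2

By rescaling, assume $\beta=1$, so that $\|x\|\le1$ and $\|x\|_\infty\le v$. The total error is $\sum_bW'_b+\sum_bW''_b$. Given $h$, the buckets are independent. Averaging over $h$, each bucket has $\mathbb EP_k\le M^{-k}$.

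By (4), $B\le m$, and so $BM\ge m/2$. Also $\lambda^2/m=4096\,pe^{-L}$. No implicit constant below depends on $C_0$. Since $\ell\ge L\ge\ln C_0$, we may take $L$ and $\ell$ to be large.

**The terms $W'_b$.** Lemma 2.1 and Fact B.2 give
$$\mathbb E\exp\Big(\pm\lambda\sum_bW'_b\Big)\le\Big(1+\frac{128\lambda^2}{BM^2}\Big)^M\le e^{256\lambda^2/m}\le e^p.$$
Hence
$$\mathbb P\Big[\lambda\Big|\sum_bW'_b\Big|>4p\Big]\le2\delta^3. \tag{9}$$

**The terms $W''_b$.** Put $Z=\lambda\sum_b|W''_b|$ and
$$\Psi=\frac{\lambda^2}{NM}+\frac{\lambda^4v^2}{M^2}+\frac{\lambda^4}{M^3}.$$
We use (4), the identity $e^{-\ell}=\theta e^{-L}$, and the bound $pv^2\le\theta\ell$. Term by term,
$$\begin{aligned}\Psi&\lesssim pe^{-L}\theta^{1/8}+p^2v^2e^{-2L}\theta^{-1/2}+p\epsilon^2e^{-3L}\theta^{-3/4}\\&\le p\big(e^{-\ell/8}+\ell e^{-\ell/2}+e^{-\ell}\big)\ \lesssim\ pe^{-\ell/8}.\end{aligned} \tag{10}$$
We show that $\mathbb P[Z>4p]\le\delta^3$, distinguishing two cases.

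*Case $v^2\ge\epsilon$.* The hypothesis says that $p\le c_0\ell$. Lemma 2.1 gives $\mathbb EZ\le C_1\Psi$. By Markov's inequality and (10),
$$\mathbb P[Z>4p]\le e^{-\ell/16}\le\delta^3.$$

*Case $v^2<\epsilon$.* The hypothesis gives $\lambda v^2\le64c_0\ell\le\ell/96$. Also,
$$\lambda/M\lesssim\epsilon e^{-L}\theta^{-1/4}\le e^{-3\ell/4},$$
so $\lambda e^{\lambda v^2}/M\le1$. Each coordinate enters a given bucket independently with probability $1/M$. Therefore
$$\mathbb E\big[e^{\lambda\mu}P_k\big]=\sum_{|T|=k}\ \prod_{i\in T}\frac{x_i^2e^{\lambda x_i^2}}{M}\prod_{i\notin T}\Big(1+\frac{e^{\lambda x_i^2}-1}{M}\Big)\le e\,\Big(\frac{e^{\lambda v^2}}{M}\Big)^k,$$
where we used $e^{\lambda x_i^2}-1\le\lambda x_i^2e^{\lambda v^2}$.

The third bound in Lemma 2.1 is nondecreasing in the set of coordinates in the bucket. So Fact B.2 and (10) give
$$\mathbb Ee^Z\le\exp\big(eC_1e^{6\lambda v^2}\Psi\big)\le\exp\big(O(pe^{-\ell/16})\big)\le e^p.$$
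Again $\mathbb P[Z>4p]\le\delta^3$.

Together with (9), the total error is at most $8p/\lambda=\epsilon/8$, except with probability $3\delta^3$. ∎

## E Proofs of Lemma 2.3 and Lemma 2.4

### E.1 Proof of Lemma 2.3

Let $U_0$ be an independent copy of $U_1$. Put $Y=AX$ and $\alpha=v/4$. Say that a pair $(U,Y)$ *passes* if
$$\Phi(Y+\alpha AU)-\Phi(Y-\alpha AU)>8\epsilon.$$
The left side estimates $\|X+\alpha U\|^2-\|X-\alpha U\|^2=4\alpha\langle X,U\rangle$.

Let $n\to\infty$ with all other parameters fixed. With probability $1-o(1)$, the $(K+1)j$ sampled positions are distinct, $\|\xi\|^2=1+o(1)$, and $\|\xi\|_\infty=o(1)$. This event does not involve the sketch.

On this event, each of the four vectors $X\pm\alpha U_0$, $X\pm\alpha U_1$ has the form $\xi+u$, where $u$ has at most $(K+1)j$ nonzeros and
$$\|u\|_\infty\le\eta+\alpha\le v/2,\qquad \|u\|\le1+\alpha\sqrt j\le1+\sqrt2/4.$$
Its squared norm is $1+\|u\|^2+o(1)$. So all four vectors lie in $S_v$ and have squared norm at most $3$. Furthermore,
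$$4\alpha\langle X,U_1\rangle=4\alpha\eta j+o(1)=16\epsilon+o(1),\qquad 4\alpha\langle X,U_0\rangle=o(1).$$

If all four estimates are accurate, each difference has error at most $6\epsilon$. Then $(U_1,Y)$ passes and $(U_0,Y)$ does not. For large $n$ we conclude that
$$\mathbb P[(U_1,Y)\text{ does not pass}]+\mathbb P[(U_0,Y)\text{ passes}]\le5\delta.$$

Fix a seed for which this inequality holds. Now $(U_0,Y)$ is distributed as the product of the marginals of $(U_1,Y)$. For small $\delta$, Fact B.3(b) gives
$$I(U_1;Y)\ge(1-5\delta)\ln\frac1{5\delta}-\ln2\ge\frac p2.$$
The pairs $(U_i,Y)$, $1\le i\le K$, all have the same law. Also, $Y$ depends on $U_1,\dots,U_K$ only through $V$. Fact B.3(a) therefore gives $I(V;Y)\ge Kp/2$. ∎

### E.2 Proof of Lemma 2.4

Let $A^+$ be the pseudoinverse of $A$, so that $\Pi=A^+A$ is the orthogonal projection onto its row space. Put $T=\Pi V$. Since $AX=A(T+\xi)$, data processing gives
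$$I(V;AX)\le I(T;T+\xi).$$
The signs are independent, so $\mathbb EVV^{\mathsf T}=(Kj\eta^2/n)I_n$. By (6), $\mathbb E\|T\|^2\le\operatorname{tr}(\Pi)/n\le m/n$. Fact B.3(c), in dimension $n$, gives the bound $\frac n2\ln(1+m/n)\le m/2$.

For the second bound, let $S\subseteq[m]$ be the support of $AT=AV$. It has at most $d$ elements, so its entropy satisfies
$$H(S)\le\ln\binom{m+d}{d}\le d\ln\big(e(1+m/d)\big).$$
Given $S$, the vector $T=A^+AV$ lies in the fixed subspace $A^+\mathbb R^S$, which has dimension at most $d$. By the chain rule, Fact B.3(c) and Jensen's inequality,
$$\begin{aligned}I(T;T+\xi)&\le H(S)+\mathbb E\Big[\frac d2\ln\Big(1+\frac{n\,\mathbb E[\|T\|^2\mid S]}{d}\Big)\Big]\\&\le H(S)+\frac d2\ln(1+m/d).\end{aligned}$$
Substituting the bound on $H(S)$ completes the proof. ∎

## F Proof of Lemma 2.5

Since $\epsilon k\ge4$, $\epsilon$ is small, and $js\le p\le\epsilon^2m$, we have
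$$17\epsilon k\le j\le18\epsilon k\le\frac k{16},\qquad ks\le\frac m8,\qquad \frac{(ks)^2}{m}\le js,\qquad \frac{k^2s}{mj}\ge\frac{js}{324\,\epsilon^2m}. \tag{11}$$

### F.1 Arbitrary matrices with one nonzero per column

Draw positions $i_1,\dots,i_k$ independently and uniformly from $\{k+1,\dots,n\}$. Draw $\zeta$ uniformly from $[-1,1]^k$, and put
$$x(\zeta)=\mathbf e_1+\dots+\mathbf e_k+\sum_{a=1}^k\zeta_a\mathbf e_{i_a}.$$
With probability $1-o(1)$ the positions are distinct. In that case $x(\zeta)\in S_v$ and $k\le\|x(\zeta)\|^2\le2k$.

Fix the seed. Assign each column of $A$ to the row of its nonzero entry, and assign zero columns to row $1$. The rows of $i_1,\dots,i_k$ are then independent draws from some distribution on $[m]$.

**Finding $j$ colliding pairs.** Reveal the draws in order. Whenever a draw lands in a row that holds an unpaired draw, pair the two. Unpaired draws always occupy distinct rows.

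Call a row *popular* if its probability is at least $1/(2m)$. Popular rows have total probability at least $1/2$. So, with probability at least $1/2$, at least $k/4$ of the first $k/2$ draws land in popular rows.

Suppose this happens. From then on, while there are fewer than $j$ pairs, at least $k/4-2j\ge k/8$ popular rows hold an unpaired draw. The next draw thus creates a pair with conditional probability at least $\pi=k/(16m)$. By comparison with a binomial variable and (11), the probability of obtaining $j$ pairs is at least
$$\frac12\binom{k/2}{j}\pi^j(1-\pi)^{k/2}\ge\frac12\Big(\frac{k^2}{32e\,mj}\Big)^j.$$

**Hiding mass in the kernel.** Fix distinct positions containing $j$ such pairs. The two columns of a pair are linearly dependent. For each pair choose a kernel vector of norm $3/4$ supported on it. Let $u\in\mathbb R^k$ be the sum of these vectors, indexed like $\zeta$.

Let $\Omega$ be the set of $\zeta$ whose $2j$ paired coordinates lie in $[-1/8,1/8]$. It has probability $64^{-j}$. For $\zeta\in\Omega$, the point $\zeta+u$ lies in the cube, and $Ax(\zeta+u)=Ax(\zeta)$. However,
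$$\|x(\zeta+u)\|^2-\|x(\zeta)\|^2\ge j\Big(\frac9{16}-2\cdot\frac34\cdot\frac{\sqrt2}8\Big)\ge\frac j4>4\epsilon k.$$
So $\Phi$ is inaccurate on at least one of these two inputs. Translation preserves volume, so it is inaccurate for at least a $\frac12\,64^{-j}$ fraction of all $\zeta$.

Averaging over the seed and letting $n\to\infty$, we get
$$\delta\ge\frac14\Big(\frac{k^2}{2048e\,mj}\Big)^j.$$
The claim follows from (11).

### F.2 Uniform and block sparse JL

Let $Y_r$ denote the sum of $r$ independent columns from the distribution in question. For $r\in\{k,k+2j\}$, take as input a sum of $r$ independent uniform basis vectors. With probability $1-o(1)$, this input lies in $S_v$ and has squared norm $r$.

A column takes finitely many values. So the empirical distribution of the columns of $A$ converges to their true distribution in expected total variation as $n\to\infty$. Up to $o(1)$ in total variation, the image of our input is therefore a copy of $Y_r$ that is independent of the seed.

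Since $(1+\epsilon)k<(1-\epsilon)(k+2j)$, no output is accurate for both values of $r$. Hence
$$2\delta\ge\sum_y\min\big(\mathbb P[Y_k=y],\ \mathbb P[Y_{k+2j}=y]\big).$$

Let $\mathcal Y$ be the set of sums of $k$ possible columns with disjoint supports. Signed permutations of the rows, restricted to preserve the blocks in the block case, act transitively on $\mathcal Y$ and preserve both laws. Both laws are thus constant on $\mathcal Y$, and
$$2\delta\ge\min\big(\mathbb P[Y_k\in\mathcal Y],\ \mathbb P[Y_{k+2j}\in\mathcal Y]\big). \tag{12}$$

To bound the second probability, reveal the nonzero entries one at a time, column by column. The $l$-th entry of a column is its entry in block $l$, or its $l$-th draw without replacement in the uniform case. For each $l\in[s]$, *mark* the $l$-th entries of $j$ columns, chosen outside the first $k/2$ columns. There are at least $\binom{k/2}{j}^s$ markings.

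For a given marking, consider the event that:

- every unmarked entry lands in an untouched row;
- every marked entry cancels an entry of the first $k/2$ columns that has not yet been cancelled.

These events are disjoint for different markings, and each implies $Y_{k+2j}\in\mathcal Y$.

Condition on the event having held so far. In either distribution, an unmarked entry succeeds with probability at least $1-4ks/m$. A marked entry has at least $k/4$ targets in its block, or $ks/4$ targets in the uniform case. Accounting for its sign, it succeeds with probability at least $ks/(8m)$.

There are at most $2ks$ entries, and (11) gives $(1-4ks/m)^{2ks}\ge e^{-16js}$. Therefore
$$\mathbb P[Y_{k+2j}\in\mathcal Y]\ge\Big(\frac k{2j}\Big)^{js}\Big(\frac{ks}{8m}\Big)^{js}e^{-16js}\ge\Big(\frac{js}{5184\,e^{16}\,\epsilon^2m}\Big)^{js}.$$
The same argument with no marked entries gives $\mathbb P[Y_k\in\mathcal Y]\ge e^{-16js}$, which is a larger lower bound because $js\le\epsilon^2m$. Substituting into (12) completes the proof. ∎
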